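\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\qv}{\langle S\rangle}
\newcommand{\A}{\mathcal{A}}

\title{Berry--Esseen bounds for martingales\\ at typical and at random horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stop a square integrable martingale just before its predictable quadratic variation exceeds a horizon $t\in[1,2]$. We prove that the error of the normal approximation at a point $x$ is at most $z$ times the Lyapunov sum $\sum\E|\xi_k|^3$, except on a set of pairs $(t,x)$ of measure at most $C/z$. So the rate of the independent case is typical, although the worst case is its fourth root. If the horizon is drawn independently from a density of bounded variation, the Haeusler--Joos exponent $1/(p+1)$ improves to the optimal $1/(p-1)$ at every $x$. Under the conditional Bernstein condition we find the exact worst-case rate for every law of an independent horizon in $[1,2]$, with a nonuniform bound of exponential decay. A uniform horizon removes Bolthausen's logarithm.
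\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60G42; 60F05; 60E15; 42B20; 62L12

\section{Introduction}

Consider a sum $S_n=\xi_1+\dots+\xi_n$ of centered random variables with $\E S_n^2=1$. Write $L_p=\sum_k\E|\xi_k|^p$, and let $\Phi$ be the standard normal distribution function. For independent summands,
\begin{equation}\label{ind}
\sup_x|\P(S_n\le x)-\Phi(x)|\le C\sum_k\E[\xi_k^2(1\wedge|\xi_k|)]\le CL_3;
\end{equation}
see Feller (1968), and Bikelis (1966) and Chen and Shao (2001) for nonuniform versions. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_p$ depends only on $p$.

For martingale differences the bounds are much weaker, even when the predictable quadratic variation $\qv_n$ equals $1$. Following Heyde and Brown (1970), Haeusler and Joos (1988) showed in this case that, for $p>2$ and $L_p\le1$,
\begin{equation}\label{HJ}
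|\P(S_n\le x)-\Phi(x)|\le C_p\,\frac{L_p^{1/(p+1)}}{1+|x|^p}.
\end{equation}
The exponent $1/(p+1)$ is optimal (Haeusler, 1988). With constant conditional variances and bounded third moments, the optimal rate is $n^{-1/4}$ (Bolthausen, 1982).

A loss remains under the conditional Bernstein condition:
\begin{description}
\item[(A1)] For some $\epsilon\in(0,1/2]$, all $k$ and all integers $j\ge2$,
\[
\big|\E[\xi_k^j|\mathcal F_{k-1}]\big|\le\tfrac12\,j!\,\epsilon^{j-2}\,\E[\xi_k^2|\mathcal F_{k-1}]\quad\text{a.s.}
\]
\end{description}
When (A1) holds and $\qv_n=1$, the theorem of Fan, Grama and Liu (2017) reads
\begin{equation}\label{FGL}
|\P(S_n\le x)-\Phi(x)|\le C\epsilon|\log\epsilon|\,(1+x^2)\,e^{-\breve x^2/2},
\qquad \breve x=\frac{2|x|}{1+\sqrt{1+2|x|\epsilon}}.
\end{equation}
An example of Bolthausen (1982) shows that the logarithm is needed. It can be removed by prescribing the conditional third moments; see Renz (1996) and Wu, Ma, Sang and Fan (2020). Further bounds for a fixed sample size, in the Kolmogorov and Wasserstein distances, are due to R\"ollin (2018), Fan (2019), Dedecker, Merlev\`ede and Rio (2022) and Fang, Koike and Su (2026).

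The extremal examples are built around a prescribed sample size. We ask whether one martingale can behave badly at many sample sizes at once. Let $X_t$ be its value just before $\qv$ exceeds the \emph{horizon} $t$, and put
\[
\Delta(t,x)=\P(X_t\le x\sqrt t)-\Phi(x).
\]
Our first result holds for every square integrable martingale whose quadratic variation reaches $2$, with the sums $L_p$ taken up to that time:
\begin{equation}\label{intro1}
\Leb\{(t,x)\in[1,2]\times\R:\ |\Delta(t,x)|>zL_3\}\le C/z,\qquad z>0.
\end{equation}
Thus the order $L_3$ of \eqref{ind} is valid for martingales outside a small exceptional set. No mixing, stationarity or bound on conditional moments is needed.

The other results hold at every $x$, for a horizon $T\in[1,2]$ independent of the martingale. If $T$ is uniform, then \eqref{HJ} holds for $X_T/\sqrt T$ with the exponent $1/(p-1)$, and under (A1) the bound \eqref{FGL} holds without the logarithm. For an arbitrary law of $T$, we identify the factor that replaces $|\log\epsilon|$ up to absolute constants.

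The proofs start from Lindeberg's telescoping argument. It is well known that this gives martingales the rate $L_3$ against smooth test functions, and Mykland (1993) obtained Edgeworth expansions in that sense. Our point is that, as a function of time and space together, the error is a parabolic singular integral of a function whose $L^1$ norm is at most $CL_3$. A different randomization, by weights drawn from the unit sphere, is studied by Dedecker, Merlev\`ede, Peligrad and Sharma (2025).

Section \ref{sec2} states and discusses the theorems, and Section \ref{sec3} applies them to sample means and to regression. The proofs occupy Sections \ref{sec4} and \ref{sec5} and the appendix.

\section{Main Results}\label{sec2}

Let $(\xi_k,\mathcal F_k)_{k\ge1}$ be square integrable martingale differences. Set
\[
S_k=\sum_{i=1}^k\xi_i,\qquad \sigma_k^2=\E[\xi_k^2|\mathcal F_{k-1}],\qquad \qv_k=\sum_{i=1}^k\sigma_i^2 .
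\]
We assume throughout that $\qv_k\to\infty$ a.s., and define
\[
\tau(t)=\max\{k\ge0:\qv_k\le t\},\qquad X_t=S_{\tau(t)},\qquad \nu=\min\{k:\qv_k\ge2\}.
\]
Since $\qv$ is predictable, $\tau(t)$ is a stopping time. If $\sigma_k^2=1/n$ for all $k$, then $X_t=S_{\lfloor nt\rfloor}$. A martingale of finite length $n$ is covered by appending small independent symmetric steps, as in Bolthausen (1982). These steps do not enter $X_t$ on the event $\{\qv_n\ge t\}$. From now on,
\[
L_p=\E\sum_{k\le\nu}|\xi_k|^p,\qquad
\beta=\E\sum_{k\le\nu}\xi_k^2(1\wedge|\xi_k|),\qquad
\ell(h)=\E\sum_{k\le\nu}\xi_k^2\ind_{\{|\xi_k|>h\}}.
\]

\begin{theorem}\label{th1}
For all $z>0$,
\begin{equation}\label{weak}
\Leb\{(t,x)\in[1,2]\times\R:\ |\Delta(t,x)|>z\beta\}\le C/z .
\end{equation}
For all $p>3$,
\begin{equation}\label{strong}
\int_1^2\!\!\int_{\R}|\Delta(t,x)|^{p-2}\,dx\,dt\le C_pL_p .
\end{equation}
\end{theorem}

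We make three comments.
\begin{enumerate}
\item The quantity $\beta$ is the one in \eqref{ind}, and $\beta\le L_p$ for $2<p\le3$. In particular, \eqref{weak} implies \eqref{intro1}.
\item When $L_p$ is of order $n^{1-p/2}$, inequality \eqref{strong} bounds the $L^{p-2}$ norm of $\Delta$ by a multiple of $n^{-1/2}$. No $L^q$ norm with $q>p-2$ is bounded by a multiple of $L_p^{1/(p-2)}$ in general; see the end of Section \ref{pf2}.
\item The exceptional set depends on the martingale. The theorem does not improve the Kolmogorov distance at a prescribed horizon, where \eqref{HJ} is optimal.
\end{enumerate}

To obtain bounds at every $x$, we let the horizon be a random variable $T\in[1,2]$, independent of all the $\mathcal F_k$.

\begin{theorem}\label{th2}
Suppose that $T$ has a density $w$ of finite total variation $\|w\|$ on $\R$. There is an absolute constant $h_0>0$ such that, for all $x\in\R$ and $0<h\le h_0$,
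\begin{equation}\label{lind}
|\P(X_T\le x\sqrt T)-\Phi(x)|\le C\|w\|\big(he^{-|x|}+\ell(h)\big).
\end{equation}
If $p>2$ and $L_p\le1$, then, for all $x\in\R$,
\begin{equation}\label{poly}
|\P(X_T\le x\sqrt T)-\Phi(x)|\le C_p\|w\|\,\frac{L_p^{1/(p-1)}}{1+|x|^p}.
\end{equation}
The exponent $1/(p-1)$ cannot be increased when $T$ is uniform on $[1,2]$.
\end{theorem}

Under (A1) we can treat every law $\mu$ of $T$. Put
\[
d_b(t)=\mu(t,t+b]-\mu(t-b,t],\qquad
K_\mu(\epsilon)=1+\sum_{\epsilon^2\le b\le1/4}\frac1b\int_{\R}|d_b(t)|\,dt,
\]
where $b$ runs over the powers of $1/2$. Each term of the sum is at most $2$, so $K_\mu(\epsilon)\le C|\log\epsilon|$.

\begin{theorem}\label{th3}
Assume (A1), and let $T$ have an arbitrary law $\mu$ on $[1,2]$. Then, for all $x\in\R$,
\begin{equation}\label{bern}
|\P(X_T\le x\sqrt T)-\Phi(x)|\le C\epsilon\big(K_\mu(\epsilon)+x^2\big)e^{-\breve x^2/2}.
\end{equation}
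Moreover, for every interval $J$ of length one and all $z\ge1$,
\begin{equation}\label{JN}
\Leb\big\{(t,x)\in[1,2]\times J:\ |\Delta(t,x)|>C\epsilon(z+x^2)e^{-\breve x^2/2}\big\}\le Ce^{-z}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th4}
There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and every law $\mu$ on $[1,2]$, there is a martingale with $|\xi_k|\le2/\sqrt n$ and $\sigma_k^2=1/n$ for all $k$, such that
\[
\P(X_T\le0)-\tfrac12\ge c\,n^{-1/2}K_\mu(n^{-1/2}).
\]
\end{theorem}

This martingale satisfies (A1) with $\epsilon=n^{-1/2}$. Hence, for small $\epsilon$, the worst Kolmogorov distance between $X_T/\sqrt T$ and the normal law under (A1) is of exact order $\epsilon K_\mu(\epsilon)$, uniformly in $\mu$. Some special cases follow.
\begin{enumerate}
\item For a point mass, $K_\mu(\epsilon)\asymp|\log\epsilon|$. We recover \eqref{FGL} and Bolthausen's lower bound.
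\item For a density $w$ of bounded variation, $\int|d_b|\le b^2\|w\|$. Therefore $K_\mu(\epsilon)\le C\log(2+\|w\|)$, and the rate is $\epsilon$.
\item For the uniform law on an interval of length $\delta$, we have $K_\mu(\epsilon)\asymp\log(2/(\delta\vee\epsilon^2))$. So an arbitrarily small fixed amount of randomization removes the logarithm, but a window of length $\epsilon^\alpha$, $\alpha>0$, does not.
\item A fixed law $\mu$ gives the rate $O(\epsilon)$ for all martingales satisfying (A1) if and only if $\sum_{b\le1/4}b^{-1}\int|d_b|<\infty$.
\end{enumerate}

\section{Applications in Statistics}\label{sec3}

In this section $(\varepsilon_k,\mathcal F_k)_{k\ge1}$ are martingale differences with $\E[\varepsilon_k^2|\mathcal F_{k-1}]=1$. Some statements also require that, for a constant $\kappa>0$,
\begin{equation}\label{noise}
\big|\E[\varepsilon_k^j|\mathcal F_{k-1}]\big|\le\tfrac12\,j!\,\kappa^{j-2}\quad\text{a.s., for all } j\ge2,\ k\ge1 .
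\end{equation}

\subsection{Sample means}

Let $F_k$ be the distribution function of $(\varepsilon_1+\dots+\varepsilon_k)/\sqrt k$, and let $\gamma_p=\max_{k\le2n}\E|\varepsilon_k|^p$.

\begin{theorem}\label{th5}
For all $n\ge1$, $z>0$ and $p>3$,
\begin{gather*}
\frac1n\sum_{k=n}^{2n-1}\Leb\Big\{x:|F_k(x)-\Phi(x)|>\frac{z\gamma_3}{\sqrt n}\Big\}\le\frac Cz,\\
\frac1n\sum_{k=n}^{2n-1}\int_{\R}\big|\sqrt n\,(F_k(x)-\Phi(x))\big|^{p-2}dx\le C_p\gamma_p .
\end{gather*}
If \eqref{noise} holds and $\epsilon:=\kappa/\sqrt n\le1/2$, then, for all $x\in\R$,
\[
\Big|\frac1n\sum_{k=n}^{2n-1}F_k(x)-\Phi(x)\Big|\le C\epsilon(1+x^2)e^{-\breve x^2/2}.
\]
\end{theorem}

The first inequality has the hypotheses under which the worst-case rate is $n^{-1/4}$.

\subsection{Linear regression}

Consider the model $Y_k=\vartheta\phi_k+\varepsilon_k$, where $\phi_k$ is $\mathcal F_{k-1}$-measurable. The design may thus depend on past responses in any way, whereas Fan, Grama and Liu (2017) take it independent of the noise. Let $I_k=\sum_{i\le k}\phi_i^2$ and let $\hat\vartheta_k$ be a least squares estimator. We use a randomized form of the fixed-information sampling of Lai and Siegmund (1983). Draw $V$ uniformly from $[v,(1+\delta)v]$, independently of the experiment, where $v>0$ and $0<\delta\le1$. Stop at $N=\max\{k:I_k\le V\}$.

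\begin{theorem}\label{th6}
Assume \eqref{noise}, and suppose that $|\phi_k|\le\kappa'$ for all $k$ and $I_k\to\infty$ a.s. If $\epsilon:=\kappa\kappa'/\sqrt v\le1/2$, then, for all $x\in\R$,
\[
\big|\P\big(I_N(\hat\vartheta_N-\vartheta)\le x\sqrt V\big)-\Phi(x)\big|
\le C\epsilon\big(\log(2/\delta)+x^2\big)e^{-\breve x^2/2}.
\]
\end{theorem}

For fixed $\delta,\kappa,\kappa'$, the resulting confidence bounds have coverage error $O(v^{-1/2})$, uniformly over $\vartheta$ and over these designs. The coverage probability includes the draw of $V$.

\section{Proofs of Theorems \ref{th1}--\ref{th4}}\label{sec4}

\subsection{Auxiliary results}

For $t\ge0$, describe the step in progress at time $t$ by
\[
\zeta_t=\xi_{\tau(t)+1},\qquad \varsigma_t^2=\sigma^2_{\tau(t)+1}>0,\qquad
\theta_t=\frac{t-\qv_{\tau(t)}}{\varsigma_t^2}\in[0,1),\qquad
\Gamma_t=1+\frac{\zeta_t^2}{\varsigma_t^2}.
\]
Given $\mathcal F_{\tau(t)}$, the variable $\zeta_t$ is centered with variance $\varsigma_t^2$. Step $k$ is in progress during a time $\sigma_k^2$. By Chebyshev's association inequality, applied conditionally, every nondecreasing $\psi\ge0$ therefore satisfies
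\begin{equation}\label{occ}
\int_0^2\E[\Gamma_t\psi(|\zeta_t|)]\,dt\le\E\sum_{k\le\nu}(\sigma_k^2+\xi_k^2)\psi(|\xi_k|)\le2\,\E\sum_{k\le\nu}\xi_k^2\psi(|\xi_k|).
\end{equation}

Let $U$ be uniform on $[0,1]$ and $Z$ standard normal, independent of each other and of everything else. Put $\widetilde X_t=X_t+\zeta_t\ind_{\{U<\theta_t\}}$ and, for $\eta>0$,
\begin{align*}
D(t,a)&=\P(X_t>a)-\P(\sqrt t\,Z>a),\\
D_\eta(t,a)&=\P(\widetilde X_t+\sqrt\eta\,Z>a)-\P(\sqrt{t+\eta}\,Z>a).
\end{align*}
Then $\Delta(t,x)=-D(t,x\sqrt t)$. The limit $D_0=\lim_{\eta\to0}D_\eta$ exists everywhere for $t>0$, and
\begin{equation}\label{D0}
|D(t,a)-D_0(t,a)|\le\P(|X_t-a|\le|\zeta_t|)\le\rho(t,a):=\E\big[\Gamma_t\ind_{\{|X_t-a|\le|\zeta_t|\}}\big].
\end{equation}
Define $R(t,a)=\E\,\Xi_t(a)$, where
\[
\Xi_t(a)=\frac12\big(\ind_{\{X_t+\zeta_t>a\}}-\ind_{\{X_t>a\}}\big)\Big(\frac{(X_t+\zeta_t-a)^2}{\varsigma_t^2}-\theta_t\Big).
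\]
Clearly $|R|\le\rho\le2$. A subscript ${\le}h$ or ${>}h$ on $R$ or $\rho$ restricts the expectation to $\{|\zeta_t|\le h\}$ or $\{|\zeta_t|>h\}$.

Let $\varphi_v$ be the centered normal density with variance $v$. Convolutions act on the space variable. Set
\[
\A_\eta F(t,a)=\int_0^t\big(\varphi''_{t-s+\eta}*F(s,\cdot)\big)(a)\,ds .
\]

\begin{lemma}\label{rep}
For all $\eta>0$, we have $D_\eta=\A_\eta R$.
\end{lemma}

\begin{proof}
We drop the index $s$ from $X,\zeta,\varsigma,\theta$. For smooth $g$, Taylor's formula gives
\begin{equation}\label{taylor}
\int g'''\,\Xi_s=\frac{g(X+\zeta)-g(X)-g'(X)\zeta-\frac12g''(X)\zeta^2}{\varsigma^2}-\frac\theta2\big(g''(X+\zeta)-g''(X)\big).
\end{equation}
Fix $t,a$ and let $g_s(y)=\Phi\big((y-a)/\sqrt{t-s+\eta}\big)$, so that $\partial_sg_s=-g_s''/2$. The function
\[
f(s)=(1-\theta)g_s(X)+\theta g_s(X+\zeta)
\]
is a.s.\ continuous and piecewise smooth, and $\E[f(t)-f(0)]=D_\eta(t,a)$. By \eqref{taylor},
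\[
f'(s)=\int g_s'''\,\Xi_s+\frac12g_s''(X)\Big(\frac{\zeta^2}{\varsigma^2}-1\Big)+\frac{g_s'(X)\zeta}{\varsigma^2}.
\]
The second term has mean zero. The integral of the third over $[0,t]$ is $\sum_kc_k\xi_k$, with $c_k$ predictable and $\sum_kc_k^2\sigma_k^2\le t/\eta$. It also has mean zero. Since $g_s'''(y)=\varphi''_{t-s+\eta}(a-y)$, the lemma follows by Fubini's theorem.
\end{proof}

The next lemma is the Calder\'on--Zygmund theorem for the heat operator; see Jones (1964), Fabes and Rivi\`ere (1966) and Stein (1993, Chapter I). It is usually stated for the principal value operator $\A_0$. The case $\eta>0$ follows from $\A_\eta F=\A_0(\varphi_\eta*F)$.

\begin{lemma}\label{CZ}
For functions on $(0,2]\times\R$, and all $\eta,y>0$ and $1<q<\infty$,
\[
\Leb\{|\A_\eta F|>y\}\le C\|F\|_1/y,\qquad \|\A_\eta F\|_q\le \frac{Cq^2}{q-1}\|F\|_q .
\]
\end{lemma}

We also use two elementary bounds. For $\lambda\ge0$, $v,r>0$ and $0\le j\le4$,
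\begin{gather}
e^{\lambda y}|\varphi_v^{(j)}(y)|\le C(\lambda+v^{-1/2})^je^{\lambda^2v/2}\varphi_{2v}(y-\lambda v),\label{ker}\\
\int_0^t(t-s+r^2)^{-3/2}(s+r^2)^{-1/2}ds\le Cr^{-1}(t+r^2)^{-1/2}.\label{conv}
\end{gather}
The first comes from completing the square, and the second from splitting the integral at $t/2$. Finally, let $u(t,\cdot)$ be the density of $\widetilde X_t+rZ$. Differentiating Lemma \ref{rep} in $a$ yields
\begin{equation}\label{dens}
u(t,\cdot)\le\varphi_{t+r^2}+\int_0^t|\varphi'''_{t-s+r^2}|*\rho(s,\cdot)\,ds .
\end{equation}

\begin{lemma}\label{split}
There is an absolute constant $h_0>0$ such that, for $0<h\le h_0$,
\[
\rho(t,a)\le Ch\,t^{-1/2}e^{-|a|}+\rho_h(t,a)\qquad\text{on }(0,2]\times\R,
\]
where $\rho_h\ge0$ satisfies
\[
\|\rho_h\|_1\le C\,\E\sum_{k\le\nu}|\xi_k|^3\ind_{\{|\xi_k|>h\}},\qquad
\|\rho_h\|_*:=\int_0^2\sup_a\rho_h(t,a)\,dt\le C\ell(h).
\]
\end{lemma}

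\begin{proof}
Let $r=Mh\le1$, with $M\ge3$ to be chosen. Until then, constants do not depend on $M$. We have
\[
\E[\Gamma_t\ind_{\{|\zeta_t|\le h\}}|\mathcal F_{\tau(t)}]\le3\,\P(|\zeta_t|\le2h|\mathcal F_{\tau(t)}).
\]
Indeed, if $\varsigma_t\le h$, the left side is at most $2$ and the probability is at least $3/4$. If $\varsigma_t>h$, then $\Gamma_t\le2$ on $\{|\zeta_t|\le h\}$. Consequently
\begin{equation}\label{small}
\rho_{\le h}(t,a)\le3\,\P(|\widetilde X_t-a|\le3h)\le Cr\,u(t,a).
\end{equation}
For $v\ge r^2$ and $|y'|\le3h$ we have $\varphi_{2v}(y+y')\le C\varphi_{4v}(y)$. So the first inequality in \eqref{small} gives
\[
\varphi_{2v}*\rho_{\le h}(s,\cdot)\le Ch\,\varphi_{4v-r^2}*u(s,\cdot).
\]
Put $g(t,a)=(t+r^2)^{-1/2}e^{-|a|}$ and $v=t-s+r^2$. From \eqref{dens} and \eqref{ker} we obtain $u\le2g+\mathcal Ku+F$, where
\[
\mathcal Ku(t,\cdot)=Ch\int_0^tv^{-3/2}\varphi_{4v-r^2}*u(s,\cdot)\,ds,\qquad
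F(t,\cdot)=C\int_0^tv^{-3/2}\varphi_{2v}*\rho_{>h}(s,\cdot)\,ds .
\]
As $v\le3$, inequality \eqref{conv} gives $\mathcal Kg\le(C/M)g$. As $\int_0^\infty(s+r^2)^{-3/2}ds=2/r$, the operator $\mathcal K$ has norm at most $C/M$ for both $\|\cdot\|_1$ and $\|\cdot\|_*$. Fix $M$ so that these factors are at most $1/2$, and let $h_0=1/M$.

The function $f=(u-4g)_+$ satisfies $f\le\mathcal Kf+F$. Both of its norms are finite, because $f\le u$. Hence $\|f\|\le2\|F\|\le Cr^{-1}\|\rho_{>h}\|$ in either norm. By \eqref{small}, we can take $\rho_h=Crf+\rho_{>h}$. The required bounds on $\|\rho_{>h}\|_1$ and $\|\rho_{>h}\|_*$ follow from \eqref{occ}.
\end{proof}

Under (A1), the case $j=4$ gives $\sigma_k^2\le12\epsilon^2$. Expanding $\cosh$ and $\exp$ in series gives
\begin{equation}\label{expm}
\E[\Gamma_te^{|\zeta_t|/(2\epsilon)}|\mathcal F_{\tau(t)}]\le C,\qquad
\E[e^{\lambda\xi_k}|\mathcal F_{k-1}]\le e^{\Lambda(\lambda)\sigma_k^2},\qquad
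\Lambda(\lambda)=\frac{\lambda^2}{2(1-\lambda\epsilon)},
\end{equation}
for $0\le\lambda<1/\epsilon$. Hence $\E e^{\lambda X_t}\le e^{t\Lambda(\lambda)}$, and
\[
\rho\le C\bar\rho,\qquad\text{where}\quad\bar\rho(t,a)=\E e^{-|X_t-a|/(2\epsilon)}.
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{tilt}
Assume (A1) with $\epsilon\le\epsilon_0$, a small absolute constant. For $0\le\lambda\le\epsilon^{-1/2}$ and $0<t\le3$, the function $\Psi_t(a)=e^{\lambda a-t\Lambda(\lambda)}\bar\rho(t,a)$ satisfies
\[
\int_{\R}\Psi_t(a)\,da\le C\epsilon,\qquad \sup_a\Psi_t(a)\le C\epsilon(1+\epsilon\lambda^3)\,t^{-1/2}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th1}}

The substitution $a=x\sqrt t$ has Jacobian in $[1,\sqrt2]$, so it suffices to prove both bounds for $D$.

By \eqref{occ}, $\|R_{\le1}\|_1\le4\beta$. For the large steps, take $g(y)=\Phi((y-a)/\sqrt v)$ in \eqref{taylor}, with $v=t-s+\eta$. The integrals over $a$ of $|g(X+\zeta)-g(X)|$, $|g'(X)|$ and $|g''(X)|$ are at most $|\zeta|$, $1$ and $v^{-1/2}$. On $\{|\zeta_s|>1\}$, the $L^1(da)$ norm of \eqref{taylor} is therefore at most $C(t-s)^{-1/2}\Gamma_s$. By \eqref{occ},
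\[
\|\A_\eta R_{>1}\|_1\le C\ell(1)\le C\beta .
\]
Lemmas \ref{rep} and \ref{CZ} now give $\Leb\{|D_\eta|>y\}\le C\beta/y$. By Fatou's lemma the same holds for $D_0$. Finally, \eqref{D0} gives
\[
\|D-D_0\|_1\le2\int_0^2\E|\zeta_t|\,dt\le2\,\E\sum_{k\le\nu}(\sigma_k^2\wedge2)|\xi_k|\le C\beta .
\]
Here we used \eqref{occ} on $\{|\xi_k|\le1\}$, and $|\xi_k|\le\xi_k^2$ on its complement. This proves \eqref{weak}.

Next let $q=p-2>1$. Chebyshev's inequality gives $|\Delta(t,x)|\le1\wedge x^{-2}$, so we may assume $L_p\le1$. By Lemma \ref{split} and the bound $\rho\le2$, there is an absolute constant $C_1$ such that, for all $h>0$,
\[
\int_{1/4}^2\int_{\R}(\rho-C_1h)_+\,da\,dt\le C\,\E\sum_{k\le\nu}|\xi_k|^3\ind_{\{|\xi_k|>h\}}.
\]
Multiply by $h^{p-4}$ and integrate over $h>0$. This yields $\|\rho\ind_{\{s\ge1/4\}}\|_q^q\le C_pL_p$, where $s$ denotes the time variable. By Lemma \ref{CZ}, the same bound holds for $\A_\eta(R\ind_{\{s\ge1/4\}})$.

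For $t\ge1$, Young's inequality bounds the $L^q(da)$ norm of $\A_\eta(R\ind_{\{s<1/4\}})(t,\cdot)$ by $C\|\rho\|_1\le CL_3$. H\"older's inequality gives $L_3^q\le L_pL_2^{p-3}$, and
\[
L_2\le2+\E\sigma_\nu^2\le2+L_p^{2/p}\le3.
\]
Letting $\eta\to0$ and using \eqref{D0}, we obtain \eqref{strong}. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}\label{pf2}

Fix $x$ and $0<\eta\le1$. For $0<s<t$ put
\[
Q_j(s,t)=\big(\varphi^{(j)}_{t-s+\eta}*R(s,\cdot)\big)(x\sqrt t).
\]
Lemma \ref{rep} and the heat equation give
\begin{equation}\label{Q}
D_\eta(t,x\sqrt t)=\int_0^tQ_2(s,t)\,ds,\qquad
\partial_tQ_j=\frac12Q_{j+2}+\frac{x}{2\sqrt t}Q_{j+1}.
\end{equation}
By Lemma \ref{split} and \eqref{ker}, for $t\in[1,2]$ and $j\le3$,
\[
|Q_j(s,t)|\le C\,m(s)(t-s)^{-j/2},\qquad m(s)=hs^{-1/2}e^{-|x|}+\sup_a\rho_h(s,a).
\]
We claim that $|\int_JQ_2(s,t)\,dt|\le Cm(s)$ for every interval $J\subset[1,2]\cap(s,\infty)$. On the part of $J$ where $x^2(t-s)\le1$, integrate the identity
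\[
Q_2=2\partial_tQ_0-xt^{-1/2}Q_1 .
\]
On the rest of $J$, use
\[
Q_2=x^{-1}\sqrt t\,(2\partial_tQ_1-Q_3)
\]
and integrate the first term by parts. There both $|Q_1|$ and $\int|Q_3|\,dt$ are at most $C|x|m(s)$. The claim follows.

Integrate in $s$, let $\eta\to0$, and use \eqref{D0} and Lemma \ref{split}. For all $t\in[1,2]$ we get
\[
\Big|\int_1^t\Delta(t',x)\,dt'\Big|\le C\int_0^2m(s)\,ds\le C\big(he^{-|x|}+\ell(h)\big).
\]
An integration by parts against $w$ proves \eqref{lind}.

For \eqref{poly}, take $h=L_p^{1/(p-1)}(1+|x|)^{p/(p-2)}$. If $h\le h_0$, apply \eqref{lind} with $\ell(h)\le h^{2-p}L_p$. If $h>h_0$, it is enough to bound the error by
\[
C_p\big(L_p(1+|x|)^{-p}+(1+|x|)^{-p-p/(p-2)}\big).
\]
This is trivial for $|x|\le1$. For $|x|>1$, the inequality of Freedman (1975), applied after truncation at a level $y>0$, gives
\[
\P(|X_t|\ge|x|)\le2y^{-p}L_p+2\big(2e/(|x|y)\big)^{|x|/y},\qquad t<2 .
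\]
Take $y=|x|/j$ with $2j\ge p+p/(p-2)$. The normal tail obeys the required bound as well.

\emph{Optimality.} Let $S$ be the symmetric walk whose step is $\pm h$ from the origin and $\pm h/j$ from any other point, where $j$ is a large integer. Let $n_t$ count the indices $k\le\tau(t)$ with $S_{k-1}=0$. The conditional mean increment of $|S|$ is $h$ at the origin and zero elsewhere, so $h\,\E n_t=\E|X_t|$. By the martingale central limit theorem and the bound $\E X_t^2\le t$, this tends to $\sqrt{2t/\pi}$ as $h\to0$, uniformly in $j$.

Each visit to the origin lasts a time $h^2$. For uniform $T$ and small $h$, symmetry therefore gives
\[
\P(X_T\le0)-\tfrac12=\tfrac12\P(X_T=0)\ge\tfrac12h^2\big(\E[n_2-n_1]-1\big)\ge ch .
\]
On the other hand, $L_p\le h^p(\E n_2+1)+3(h/j)^{p-2}\le Ch^{p-1}$ for large $j$. So the exponent in \eqref{poly} is optimal. \hfill$\square$

In this example $\int_1^2\Delta(t,x)\,dt\ge ch-x$ for $x\ge0$. Hence $\|\Delta\|_q\ge ch^{1+1/q}$, which justifies the second comment after Theorem \ref{th1}.

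\subsection{Proof of Theorem \ref{th3}}

Write $G=e^{-\breve x^2/2}$. Replacing $S$ by $-S$ and taking one-sided limits, we may assume $x\ge0$. Optimizing $\lambda$ in $\E e^{\lambda X_t}\le e^{t\Lambda(\lambda)}$ gives the bound $\P(X_t\ge x\sqrt t)\le G$ of de la Pe\~na (1999), for $t\ge1$. Hence $|\Delta(t,x)|\le G$. This settles both assertions unless
\[
\epsilon\le\epsilon_0\qquad\text{and}\qquad 0\le x\le\tfrac12\epsilon^{-1/2},
\]
which we now assume. Take $\eta=\epsilon^2$ in the definition of $Q_j$, and write $v=t-s+\epsilon^2$. Set
\[
A=\epsilon(1+\epsilon x^3)G,
\]
and let $b_0$ be the power of $1/2$ with $1/16<b_0(1+x)^2\le1/8$.

\emph{Step 1: localization.} Let $s\in[1-2b_0,3]$ and $\lambda=x/\sqrt s$. Since $\epsilon^2x^4\le1$,
\[
-\lambda x\sqrt s+s\Lambda(\lambda)\le-\frac{x^2}2+\frac{\epsilon x^3}2+C\le-\frac{\breve x^2}2+C .
\]
Lemma \ref{tilt} therefore gives, for these $s$,
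\begin{equation}\label{Rloc}
|R(s,y)|\le C\bar\rho(s,y)\le CA\,e^{2x|y-x\sqrt s|}.
\end{equation}
By \eqref{expm}, $\P(|X_t-a|\le|\zeta_t|+\epsilon|Z|)\le C\bar\rho(t,a)$. So, for $t\in[1,2]$,
\begin{equation}\label{smooth}
|D(t,x\sqrt t)-D_{\epsilon^2}(t,x\sqrt t)|\le CA+C\epsilon^2xe^{-x^2/2}\le C\epsilon(1+x^2)G .
\end{equation}
Now use \eqref{ker} with $\lambda=x/\sqrt t$ and the integral bound of Lemma \ref{tilt}. For $t\in[1,2]$ we obtain
\begin{equation}\label{far}
|Q_2(s,t)|\le C\epsilon(1+x^2)G\,v^{-1/2}\qquad\text{if }\ t-s\ge(1+x)^{-2}/16 .
\end{equation}
By \eqref{Q}, it follows that
\begin{equation}\label{near}
|D(t,x\sqrt t)-N(t)|\le C\epsilon(1+x^2)G,\qquad\text{where}\quad N(t)=\int_{t-b_0}^tQ_2(s,t)\,ds .
\end{equation}

\emph{Step 2: averages of $N$.} We consider $N$ on $[1-b_0,2+b_0]$. For $0<t-s\le b_0$ we have $x^2v\le1$. So \eqref{Rloc}, \eqref{ker} and \eqref{Q} give
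\begin{equation}\label{Qloc}
|Q_j|\le CAv^{-j/2}\quad(j\le4),\qquad |\partial_tQ_2|\le CAv^{-2}.
\end{equation}
Let $I=(t_0,t_0+b]\subset[1-b_0,2+b_0]$ with $b\le b_0$. On $I$, write $N=N_1+N_2$, where $N_1$ collects the times $s>t_0-b$.

For fixed $s$, the identity $Q_2=2\partial_tQ_0-xt^{-1/2}Q_1$ bounds the integral of $Q_2(s,\cdot)$ over any subinterval of $I\cap(s,s+b_0)$ by $CA$. By Fubini's theorem, the integral of $N_1$ over any subinterval of $I$ is at most $CAb$ in absolute value. Also $|N_1|\le CAb/\epsilon^2$. By \eqref{Qloc}, $N_2$ has Lipschitz constant at most $CA/b$ on $I$, and it vanishes if $b=b_0$.

Let $N_I$ be the mean of $N$ over $I$, and let $I_-,I_+$ be the two halves of $I$. We have shown that
\begin{equation}\label{three}
\begin{aligned}
|N_I|&\le CA&&\text{if }|I|=b_0,\\
|N_{I_+}-N_{I_-}|&\le CA&&\text{if }|I|\le b_0,\\
\textstyle\sup_I|N-N_I|&\le CA&&\text{if }|I|\le b_0\wedge2\epsilon^2 .
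\end{aligned}
\end{equation}

\emph{Step 3: summation.} Fix a translate of the dyadic grid. Expand $N(t)$ as a telescoping sum of its means over the grid intervals containing $t$, starting from length $b_0$. By \eqref{three},
\[
\Big|\int N\,d\mu\Big|\le CA\Big(1+\sum_{2\epsilon^2\le|I|\le b_0}|\mu(I_+)-\mu(I_-)|\Big).
\]
Now average over the translates, a device of Garnett and Jones (1982). The terms with $|I|=2b$ average to $(2b)^{-1}\int|d_b|$, so $|\int N\,d\mu|\le CAK_\mu(\epsilon)$. Since $\epsilon x|\log\epsilon|\le C$, we have
\begin{equation}\label{absorb}
zA\le C\epsilon(z+x^2)G\qquad\text{for }0<z\le C|\log\epsilon| .
\end{equation}
Taking $z=K_\mu(\epsilon)$ and using \eqref{near} proves \eqref{bern}.

\emph{Step 4: proof of \eqref{JN}.} If $z>|\log\epsilon|$, the set in \eqref{JN} is empty, by \eqref{bern} for point masses. Let $1\le z\le|\log\epsilon|$. Cover the part of $[1,2]\times J$ under consideration by boxes
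\[
[t_0,t_0+b_0]\times[x_0,x_0+\sqrt{b_0}],\qquad [t_0,t_0+b_0]\subset[1,2],
\]
of total area at most $2$. In each box, $b_0$ and $A$ are computed at $x_0$. There $G$ varies by a bounded factor, and $|x\sqrt t-a_0|\le2\sqrt{b_0}$, where $a_0=x_0\sqrt{t_0}$.

The smoothing error and the times $s\le t_0-b_0$ are handled by \eqref{smooth} and \eqref{far}. For $|s-t_0|\le b_0$, inequality \eqref{Rloc} gives $|R(s,y)|\le CA\exp(|y-a_0|/\sqrt{b_0})$. We may assume $\epsilon^2\le b_0$, by decreasing $\epsilon_0$. The region $|y-a_0|>3\sqrt{b_0}$ then contributes to $\A_{\epsilon^2}R$ at most
\[
CA\int_0^{3b_0}\!\int_{|y|>\sqrt{b_0}}|\varphi_v''(y)|\,e^{|y|/\sqrt{b_0}}\,dy\,dv\le CA .
\]
The remaining part $F$ of $R$ is bounded by $CA$ and supported on a set of area $12b_0^{3/2}$. Lemma \ref{CZ} with $q=z+1$ and Markov's inequality give
\[
\Leb\{|\A_{\epsilon^2}F|>CzA\}\le b_0^{3/2}e^{-z}.
\]
Sum over the boxes and apply \eqref{absorb}. \hfill$\square$

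\subsection{Proof of Theorem \ref{th4}}

As in Bolthausen's example, the skewness of the steps will depend on time and position. We prescribe the marginal laws exactly and then solve for the skewness.

Put $\epsilon=n^{-1/2}$. On the points $-2\epsilon,-\epsilon,0,\epsilon,2\epsilon$ define the weights
\[
\pi=\tfrac1{16}(1,4,6,4,1),\qquad \varkappa=(0,1,-3,3,-1).
\]
The moments of $\varkappa$ of orders $0,1,2$ vanish. For $|\gamma|\le1/16$, the measure $\pi+\gamma\varkappa$ is thus a centered probability law with variance $\epsilon^2$. A Markov chain on $\epsilon\mathbf Z$ started at $0$, with step law $\pi+\gamma_k(y)\varkappa$ from $y$ at time $k$, is a martingale of the required kind. Its marginals satisfy
\begin{equation}\label{marg}
m_{k+1}=\pi*m_k+\varkappa*(\gamma_km_k).
\end{equation}

For each $b$ in the sum defining $K_\mu(\epsilon)$, let
\[
H_b(t)=-\int_{\R}\big(1-|t-s|/b\big)_+\operatorname{sign}d_b(s)\,ds,\qquad \operatorname{sign}0=0 .
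\]
This function is supported in $[1/2,5/2]$. It satisfies $|H_b|\le b$, $|H_b'|\le2$ and $|H_b''|\le4/b$ a.e. By Fubini's theorem,
\begin{equation}\label{dual}
\int H_b'\,d\mu=\frac1b\int|d_b(t)|\,dt .
\end{equation}
Fix a smooth function $\chi$ equal to $1$ on $[-4,4]$ and to $0$ outside $[-5,5]$. Define
\[
W^b(t,y)=\big(H_b(t)+y^2H_b'(t)\big)\chi(y/\sqrt b),\qquad W_k(y)=\sum_bW^b(k/n,y).
\]
We claim that
\begin{equation}\label{Wb}
|\varkappa*W_k|\le C\epsilon^2,\qquad |W_{k+1}-\pi*W_k|\le C\epsilon^2 .
\end{equation}
Convolution with $\varkappa$ is a third difference of step $\epsilon$. Also $|\partial_y^3W^b|\le Cb^{-1/2}$ and $\sum_bb^{-1/2}\le C/\epsilon$. This gives the first bound.

For the second, fix $y$ and $t=k/n$. If $|y|\le2\sqrt b$, the contribution of $W^b$ equals
\[
H_b(t+\epsilon^2)-H_b(t)-\epsilon^2H_b'(t)+y^2\big(H_b'(t+\epsilon^2)-H_b'(t)\big).
\]
Its absolute value is at most $4\epsilon^2(\epsilon^2+y^2)/b$. The sum of these bounds over $b\ge\epsilon^2\vee(y^2/4)$ is at most $C\epsilon^2$. At most four values of $b$ satisfy $2\sqrt b<|y|\le7\sqrt b$. Each contributes at most $C\epsilon^2$, because $|\partial_tW^b|+|\partial_y^2W^b|\le C$. The other values contribute nothing, and \eqref{Wb} follows.

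For a small absolute constant $\alpha>0$, set
\[
m_k=\pi^{*k}+\frac\alpha\epsilon\,\varkappa*W_k,\qquad
\gamma_k=\frac{\alpha\,(W_{k+1}-\pi*W_k)}{\epsilon\,m_k},
\]
with $\gamma_k=0$ where the numerator vanishes. For large $n$, both functions in \eqref{Wb} vanish unless $n/4\le k\le3n$ and $|y|\le4$. In that region $\pi^{*k}(y)\ge c\epsilon$, since $\pi^{*k}$ is a centered and scaled binomial law with parameters $(4k,1/2)$. For small $\alpha$, \eqref{Wb} then gives $m_k\ge\pi^{*k}/2$ and $|\gamma_k|\le1/16$. These $m_k$ solve \eqref{marg} with $m_0=\delta_0$, so they are the marginals of the chain.

Summing $m_k(y)$ over $y\le0$ gives
\[
\P(S_k\le0)-\frac12=\frac12\pi^{*k}(0)+\frac\alpha\epsilon\big(W_k(\epsilon)-2W_k(0)+W_k(-\epsilon)\big)
=\frac12\pi^{*k}(0)+2\alpha\epsilon\sum_bH_b'(k/n).
\]
Take $k=\lfloor nT\rfloor$. Replacing $k/n$ by $T$ changes the last sum by at most $\sum_b4\epsilon^2/b\le8$. By \eqref{dual},
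\[
\P(X_T\le0)-\tfrac12\ge c\epsilon+2\alpha\epsilon\big(K_\mu(\epsilon)-9\big),
\]
where $c$ does not depend on $\alpha$. Choosing $\alpha\le c/18$ finishes the proof. \hfill$\square$

\section{Proofs of Theorems \ref{th5} and \ref{th6}}\label{sec5}

\noindent\textbf{\emph{Proof of Theorem \ref{th5}.}}
Take $\xi_k=\varepsilon_k/\sqrt n$. Then $\nu=2n$ and $L_p\le2\gamma_pn^{1-p/2}$, and $\gamma_p\ge1$. For $t\in[1,2)$, let $k=\lfloor nt\rfloor$ and $r=\sqrt{k/(nt)}$. We have
\[
F_k(x)=\Phi(rx)+\Delta(t,rx),\qquad |\Phi(rx)-\Phi(x)|\le n^{-1}|x|e^{-x^2/4}.
\]
The first two assertions now follow from Theorem \ref{th1}.

For the third, let $\mu$ be uniform on $\{k/n:n\le k<2n\}$. Its distribution function is within $1/n$ in $L^1$ of that of the uniform law on $[1,2]$. Hence $\int|d_b|\le2b^2+4/n$. Since $1/n=\sigma_k^2\le12\epsilon^2$, we get $K_\mu(\epsilon)\le C$, and Theorem \ref{th3} applies. \hfill$\square$

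\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{th6}.}}
The differences $\xi_k=\phi_k\varepsilon_k/\sqrt v$ satisfy (A1), and $\qv_k=I_k/v$. With $T=V/v$, we have $N=\tau(T)$ and
\[
I_N(\hat\vartheta_N-\vartheta)/\sqrt V=X_T/\sqrt T .
\]
The density of $T$ has total variation $2/\delta$, so $K_\mu(\epsilon)\le C\log(2/\delta)$. Apply Theorem \ref{th3}. \hfill$\square$

\appendix
\section{Proof of Lemma \ref{tilt}}

Let $r=M\epsilon$, with $M\ge5$ to be chosen, and assume $\epsilon\le M^{-2}$. Then $r\le1$, $\lambda r\le1$ and $\lambda\epsilon\le1/5$. Until $M$ is fixed, constants do not depend on it. Write $\Lambda=\Lambda(\lambda)$. The first assertion follows from
\[
\int e^{\lambda a}\bar\rho(t,a)\,da=\E e^{\lambda X_t}\int e^{\lambda y-|y|/(2\epsilon)}dy\le C\epsilon\,e^{t\Lambda}.
\]

For the second, put
\[
f(t)=r^{-1}\sup_ae^{\lambda a-t\Lambda}\,\P(|X_t-a|\le r),
\]
which is at most $e/r$. We have
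\[
\int_{a-r}^{a+r}\bar\rho(s,y)\,dy=\int e^{-|y|/(2\epsilon)}\,\P(|X_s+y-a|\le r)\,dy\le C\epsilon rf(s)e^{s\Lambda-\lambda a}.
\]
So the integral of $\Psi_s$ over any interval of length $2r$ is at most $C\epsilon rf(s)$. Together with the first assertion, this gives
\[
\varphi_{2v}*\Psi_s\le C\epsilon\min\{v^{-1/2},f(s)\}\qquad\text{for }v\ge r^2 .
\]
Moreover $\P(|\zeta_t|>r|\mathcal F_{\tau(t)})\le12/M^2<1/2$. Therefore
\[
\P(|X_t-a|\le r)\le2\,\P(|\widetilde X_t-a|\le2r)\le Cr\,u(t,a).
\]
Insert these bounds in \eqref{dens} and use \eqref{ker}. With $v=t-s+r^2$, we have $\lambda^2v/2+s\Lambda\le t\Lambda+1/2$, and hence
\[
f(t)\le\frac C{\sqrt{t+r^2}}+C\epsilon\lambda^3\int_0^tv^{-1/2}ds+C\epsilon\int_0^tv^{-3/2}f(s)\,ds .
\]
By \eqref{conv}, the finite number $f^*=\sup_{0<t\le3}f(t)\sqrt{t+r^2}$ satisfies
\[
f^*\le C(1+\epsilon\lambda^3)+(C/M)f^* .
\]
Fix $M$ so that $C/M\le1/2$, and take $\epsilon_0\le M^{-2}$. Then $f(t)\le C(1+\epsilon\lambda^3)t^{-1/2}$. Finally,
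\[
\bar\rho(t,a)\le C\sum_{i\in\mathbf Z}e^{-|i|}\,\P(|X_t-a-2i\epsilon|\le r)\le C\epsilon f(t)e^{t\Lambda-\lambda a},
\]
because $2\lambda\epsilon\le2/5$. This is the second assertion. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Bi} Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. \emph{Litovsk. Mat. Sb.} 6, 323--346.
\bibitem{Bo} Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.
\bibitem{CS} Chen, L.H.Y., Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} 120, 236--254.
\bibitem{DMPS} Dedecker, J., Merlev\`ede, F., Peligrad, M., Sharma, V. (2025). On Berry Esseen type estimates for randomized martingales in the non stationary setting. arXiv:2505.07370.
\bibitem{DMR} Dedecker, J., Merlev\`ede, F., Rio, E. (2022). Rates of convergence in the central limit theorem for martingales in the non stationary setting. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 945--966.
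\bibitem{dlP} de la Pe\~na, V.H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27, 537--564.
\bibitem{FR} Fabes, E.B., Rivi\`ere, N.M. (1966). Singular integrals with mixed homogeneity. \emph{Studia Math.} 27, 19--38.
\bibitem{F} Fan, X. (2019). Exact rates of convergence in some martingale central limit theorems. \emph{J. Math. Anal. Appl.} 469, 1028--1044.
\bibitem{FGL} Fan, X., Grama, I., Liu, Q. (2017). Nonuniform Berry--Esseen bounds for martingales with applications to statistical estimation. \emph{Statistics} 51, 105--122. arXiv:1608.05217.
\bibitem{FKS} Fang, X., Koike, Y., Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
\bibitem{Fe} Feller, W. (1968). On the Berry--Esseen theorem. \emph{Z. Wahrsch. Verw. Gebiete} 10, 261--268.
\bibitem{Fr} Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
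\bibitem{GJ} Garnett, J.B., Jones, P.W. (1982). BMO from dyadic BMO. \emph{Pacific J. Math.} 99, 351--371.
\bibitem{H} Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16, 275--299.
\bibitem{HJ} Haeusler, E., Joos, K. (1988). A nonuniform bound on the rate of convergence in the martingale central limit theorem. \emph{Ann. Probab.} 16, 1699--1720.
\bibitem{HB} Heyde, C.C., Brown, B.M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41, 2161--2165.
\bibitem{J} Jones, B.F. (1964). A class of singular integrals. \emph{Amer. J. Math.} 86, 441--462.
\bibitem{LS} Lai, T.L., Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11, 478--485.
\bibitem{M} Mykland, P.A. (1993). Asymptotic expansions for martingales. \emph{Ann. Probab.} 21, 800--818.
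\bibitem{Re} Renz, J. (1996). A note on exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 24, 1616--1637.
\bibitem{Ro} R\"ollin, A. (2018). On quantitative bounds in the mean martingale central limit theorem. \emph{Statist. Probab. Lett.} 138, 171--176.
\bibitem{St} Stein, E.M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem{WMSF} Wu, S., Ma, X., Sang, H., Fan, X. (2020). A Berry--Esseen bound of order $1/\sqrt n$ for martingales. arXiv:2002.00307.
\end{thebibliography}

\end{document}
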